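# Generic identification of causal directions via nonlinear sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction has been used to shrink the conditioning sets needed to estimate the Markov equivalence class of a directed acyclic graph (DAG). We show that it identifies more than this class. We consider $p$ fully observed, bounded variables with positive Lipschitz conditional densities. Each vertex with more than $d$ parents depends on them through an unknown link and a smooth $d$-dimensional predictor, which varies with every parent but determines none. For generic links, the central $\sigma$-field of a variable given all the others contains each of its children: causes can be compressed, but effects cannot. The distribution then determines the Markov equivalence class and, in addition, the parents of every vertex with more than $d$ parents. For $d=1$ and analytic densities we dispense with genericity, and show that identification can fail only through three explicit local families of conditional laws. For fixed $d$, randomly perturbed links, inverse-polynomial signal strength and a known predictor class of polynomial entropy, we recover this structure from $O(p^2)$ regressions and polynomially many observations, with no bound on the degrees. The computation is also polynomial when the links are uniformly analytic and the predictors have bounded norm in a known reproducing kernel Hilbert space.

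**Keywords:** causal direction; central $\sigma$-field; curse of dimensionality; identifiability; sufficient dimension reduction

## 1. Introduction

Many scientific questions ask which of several observed variables act directly on which others, and the answer is usually summarized by a DAG. This paper shows that low-dimensional structure in the causal mechanisms reveals directions that conditional independence leaves open.

Formally, let $X=(X^1,\ldots,X^p)$ be Markov with respect to a DAG $\mathsf G$ on $\mathsf V=\{1,\ldots,p\}$. Conditional independence determines $\mathsf G$ at best up to Markov equivalence (Verma and Pearl, 1990). For dense graphs this can be both uninformative and expensive. All $p!$ complete DAGs are equivalent, and a constraint-based method needs $2^{\Omega(s)}$ tests if the equivalence class leaves a clique of size $s$ unoriented (Franquesa Monés et al., 2026). Moreover, nonparametric tests with large conditioning sets suffer from the curse of dimensionality.

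Solea et al. (2025) address the last difficulty by nonlinear sufficient dimension reduction (SDR; Lee et al., 2013). Before each test of $X^i\perp\!\!\!\perp X^j\mid X^S$ in the PC-algorithm, they replace $X^S$ by a sufficient predictor for $(X^i,X^j)$, in practice of dimension one or two. They prove consistency for the Markov equivalence class under faithfulness, with $p$ fixed. Their work raises two questions. Which regressions in a causal model actually admit a reduction? And how much of the graph can dimension reduction recover, at what cost as $p$ grows?

### 1.1 Proposal and contributions

We assume a reduction only for the mechanisms. The density of $X$ is

$$
\pi(x)=\prod_{j=1}^p q_j\big(x^j\mid f_j(x)\big), \tag{1}
$$

where the *predictor* $f_j$ has $d$ components and depends only on the parents of $j$. Both $f_j$ and the *link* $q_j$ are unknown. A vertex with at most $d$ parents has an unrestricted functional form. The other predictors must vary with each parent and determine none. Under the boundedness and smoothness conditions of Section 3.1, we prove the following.

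1. **Effects cannot be compressed.** For almost every perturbation of the links, each child of $i$ is a function of any sufficient predictor for $X^i$ given the other variables (Theorem 3). Scalar mechanisms can therefore produce PC tests that admit no smooth reduction at all (Corollary 4).
2. **This asymmetry identifies directions.** For the same links, the distribution determines the Markov equivalence class and all parent sets of size greater than $d$ (Theorem 5). For a complete DAG with $d=1$, two of the $p!$ candidates remain.
3. **For $d=1$ the exceptions can be listed.** If the densities are analytic, identification can fail only through three explicit local families (Theorem 6). This result needs no genericity, faithfulness or bounded support.
4. **The cost is polynomial, whatever the degrees.** For fixed $d$, randomly perturbed links and a signal-strength condition on each predictor, $O(p^2)$ regressions of inverse-polynomial accuracy recover the identified structure (Theorem 7). The sample size is polynomial for predictor classes of polynomial entropy. So is the running time for uniformly analytic links and predictors of bounded reproducing kernel Hilbert space (RKHS) norm (Corollary 9).

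### 1.2 Related work

Identification beyond Markov equivalence usually rests on a specified form of the link. Examples are additive noise (Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009) and location-scale models (Immer et al., 2023); see Ni (2026) for a review. These have the form (1) with $d\le2$. Polynomial-time ordering methods likewise use equal residual variances (Gao et al., 2020) or additive Gaussian noise (Rolland et al., 2022). We leave the link unspecified. The price is that we cannot orient an isolated pair of variables.

Closest to our idea, Cai et al. (2018) orient a discrete pair through a hidden representation of small cardinality. Chicharro et al. (2020) derive orientation rules from sufficient statistics inside the mechanisms, under an extended faithfulness assumption. Bing et al. (2026) study bottleneck mechanisms like (1), with the graph known. We prove the required asymmetry for continuous mechanisms, determine what it identifies, and quantify it. Generic faithfulness (Boeken et al., 2024) concerns conditional independence only, and so cannot yield these directions.

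Several tools are borrowed. Random perturbation of a worst-case instance is the smoothed analysis of Spielman and Teng (2004). The covering argument behind Theorem 3 follows Sauer et al. (1991), and our sink test resembles the false-neighbor method of Kennel et al. (1992). Our treatment of low-degree vertices adapts the recursive elimination of Mokhtarian et al. (2021).

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 gives the model and the population results. Sections 4 and 5 present the estimator and its theory, Section 6 gives examples, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries and notation

Let $\mathrm{pa}(j)$ denote the parents of $j$, and $\mathsf G_W$ the subgraph induced by $W\subseteq\mathsf V$. A *sink* has no children and a *root* has no parents. Two vertices are *moral neighbors* if they are adjacent or share a child. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures. We use the maximum norm $\|\cdot\|$ for vectors, and write $\partial_i$ for $\partial/\partial x^i$.

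Let $\pi_W$ be the density of $X^W$. For $i\in W$, let $\mu^{i,W}_x$ be the conditional density of $X^i$ given $X^{W\setminus\{i\}}=x^{W\setminus\{i\}}$. We omit superscripts that are clear from the context. Vertices $i$ and $k$ are *neighbors in $W$* if $X^i$ and $X^k$ are dependent given the rest of $X^W$.

A map $g$ is a *sufficient predictor* for $Y$ given $Z$ if $Y\perp\!\!\!\perp Z\mid g(Z)$. The *central $\sigma$-field* $\mathcal G_{Y|Z}$ is the smallest sub $\sigma$-field of $\sigma(Z)$ with this property. Modulo null sets, it is generated by the conditional law of $Y$ given $Z$.

**Definition 1** *Vertex $i$ retains $j\ne i$ in $W$ if $X^j$ is measurable with respect to $\mathcal G_{X^i|X^{W\setminus\{i\}}}$, modulo null sets.*

Fix $d\ge1$. A vertex is *small* if it has at most $d$ parents in $\mathsf G$, and *large* otherwise. A vertex $c\in W$ is *visible in $W$* if it is small or $\mathrm{pa}(c)\subseteq W$.

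**Definition 2** *Two DAGs are $d$-equivalent if they are Markov equivalent and every vertex with more than $d$ parents in either has the same parents in both.*

## 3. Methodology

### 3.1 The model

Let $X\in[0,1]^p$ have density (1), with $f_j:[0,1]^p\to[0,1]^d$. For a small vertex we take $f_j(x)=x^{\mathrm{pa}(j)}$, padded with zeros. Each link is a perturbation of an arbitrary base link $q_j^0$.

**Assumption 1** *For some $L\ge1$ and all $i,j$,*

1. *$q_j^0(y\mid u)$ is a density in $y$, takes values in $[1/L,L]$, and is $L$-Lipschitz on $[0,1]^{1+d}$;*
2. *$f_j$ is $C^2$, with $\|\partial_if_j\|\le L$ and $\|\partial_i^2f_j\|\le L$.*

Let $\mathcal E_m$, $m\ge4$, be the space of polynomials $\xi(y,u)$ of degree at most 4 in $y$ and total degree at most $m$ in $u$, with $\int_0^1\xi(y,u)\,dy=0$ for all $u$. Fix a basis $e_1,\ldots,e_{k_0}$, scaled so that each element is bounded by $1/k_0$ and is $(1/k_0)$-Lipschitz on the unit cube. For $0<\sigma\le1/(2L)$, put

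$$
q_j=q_j^0+\xi_j,\qquad \xi_j=\sum_{l=1}^{k_0}\theta_{jl}e_l, \tag{2}
$$

where the $\theta_{jl}$ are independent and uniform on $[-\sigma,\sigma]$. The perturbation is drawn once, before the data, and is not observed. We write $\mathbb P_\theta$ for its law. The graph and the predictors are not perturbed.

**Assumption 2** *For every large $c$ and every $i\in\mathrm{pa}(c)$,*

1. *$\partial_if_c\ne0$ almost everywhere;*
2. *$x^i$ is not almost everywhere equal to a measurable function of $f_c(x)$.*

Part 1 holds if $f_c$ is analytic and depends on $x^i$. Part 2 says that a reduction really takes place. By Lemma 11, it holds if the Jacobian of $f_c$ with respect to the other parents has rank $d$ somewhere. In particular, it follows from part 1 when $d=1$.

### 3.2 Effects cannot be compressed

**Theorem 3** *Suppose Assumptions 1 and 2(1) hold and $m>4p$. For almost every $\theta$, the following is true. For every edge $i\to c$ and every $W\ni i$ in which $c$ is visible, $i$ retains $c$ in $W$.*

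**Corollary 4** *For such $\theta$, let $i\ne j$ and $S\subseteq\mathsf V\setminus\{i,j\}$. Suppose $k$ members of $S$ are children of $i$ or $j$ and are visible in $S\cup\{i,j\}$. Then every $C^1$ sufficient predictor for $(X^i,X^j)$ given $X^S$ has at least $k$ components.*

Thus low-dimensional mechanisms do not justify a small value of the dimension $d_S^{ij}$ of Solea et al. (2025). The failure is itself informative, because a vertex that retains nothing must be a sink.

### 3.3 Identification

**Algorithm 1.** Start with $W=\mathsf V$, and repeat until $W$ is empty.

1. Find the set $\mathrm{nb}(i)$ of neighbors in $W$ of each $i\in W$.
2. Select the first $i$, if any, such that $|\mathrm{nb}(i)|\le d$ and, for every $T$ with $i\in T\subseteq\mathrm{nb}(i)\cup\{i\}$, all pairs in $T$ are neighbors in $T$.
3. If there is none, select the first $i$ that retains no vertex in $W$. If there is none again, report failure.
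4. Give $i$ the parents $\mathrm{nb}(i)$, and delete $i$ from $W$.

For fixed $d$, the algorithm uses $O(p^2)$ conditional densities. Call a DAG *compressing* if, for each vertex $c$ with more than $d$ parents, no parent is measurable with respect to the central $\sigma$-field of $X^c$ given those parents.

**Theorem 5** *Suppose Assumptions 1 and 2 hold and $m>4p$. For almost every $\theta$,*

*(a) Algorithm 1 returns a DAG that is $d$-equivalent to $\mathsf G$;*

*(b) a DAG that is Markov equivalent to $\mathsf G$ is compressing if and only if it is $d$-equivalent to $\mathsf G$.*

By (a), the $d$-equivalence class is a function of the distribution. By (b), compression cannot distinguish between its members.

### 3.4 Scalar predictors without genericity

In this subsection we drop (2) and Assumptions 1 and 2. Call a DAG a *scalar representation* of $X$ if $X$ is Markov with respect to it but to no proper subgraph, and every vertex has a real-valued $C^1$ sufficient predictor given its parents.

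**Theorem 6** *Let $X$ take values in a product of open intervals, with every $\pi_W$ positive and real analytic. Let $\mathsf G$ and $\mathsf G'$ be scalar representations that are not 1-equivalent. Then some edge $i\to c$ of $\mathsf G$ is reversed in $\mathsf G'$ and has the following property.*

*There is a set $T\subseteq\mathsf V\setminus\{i,c\}$ of non-descendants of $c$ in $\mathsf G$, containing its other parents, such that on some open box the conditional density of $(X^i,X^c)$ at $(s,y)$ given $X^T=t$ varies with $t$ and has logarithm*

$$
A_1(s)+A_2(y)+A_3(t)+\Phi(s,y,t). \tag{3}
$$

*Here all functions are analytic, $\partial_s\partial_y\Phi\ne0$, and $\Phi$ is one of*

$$
\begin{aligned}
&\text{(I)}&&H\{\alpha(s)+\beta(y)+b_0(t)\},\\
&\text{(II)}&&b_1(t)\alpha(s)+b_2(t)\beta(y)+b_3(t)\alpha(s)\beta(y),\\
&\text{(III)}&&\lambda\log|b_0(t)+b_1(t)\alpha(s)+b_2(t)\beta(y)+b_3(t)\alpha(s)\beta(y)|,\quad\lambda\in\mathbb R.
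\end{aligned}
$$

All three families are real obstructions. In them, $y$ has the scalar predictor $\alpha+b_0$, $b_2+b_3\alpha$ or $(b_2+b_3\alpha)/(b_0+b_1\alpha)$, respectively, where in (III) we shift $\beta$ so that it vanishes somewhere. By symmetry, $s$ has one too. A three-variable density of one of these forms therefore fits both orientations of the edge. Family (II) is the classical model with exponential family conditionals (Besag, 1974), and contains the linear Gaussian case.

## 4. Estimation

We return to the model of Section 3.1. The sample version of Algorithm 1 estimates conditional densities on one part of the data, and answers the questions in steps 1–3 on another.

### 4.1 Step 1: the conditional densities

Fix $i\in W$, and divide $[0,1]$ into $J$ equal bins with midpoints $t_1,\ldots,t_J$. For a function $g$ on $[0,1]^W$, let $\mu_x[g]$ be the step density whose value on bin $l$ is proportional to $\exp g(t_l,x^{W\setminus\{i\}})$. We fit $g$ under the convex loss

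$$
-\log\mu_x[g](x^i), \tag{4}
$$

and set $\hat\mu^{i,W}_x=\mu_x[\hat g]$. The function classes are given in the proof of Theorem 8. Any other estimator of sufficient accuracy can be used instead.

### 4.2 Step 2: neighbors and retention

The tuning parameters are $h,\epsilon,N$ and $K$. Take $K$ fresh batches of observations, each consisting of a *probe* $Z$ and a *pool* $Z_1,\ldots,Z_N$. Put

$$
\hat D^i(x,x')=\|\hat\mu^{i,W}_x-\hat\mu^{i,W}_{x'}\|_1 .
$$

Let $x^{[k]}$ be $x$ with its $k$th coordinate increased by $h$ if $x^k\le1/2$, and decreased by $h$ otherwise.

* Declare $i$ and $k$ *neighbors* if $\hat D^i(Z,Z^{[k]})>\epsilon$ in more than half of the batches, or if this holds with $i$ and $k$ exchanged.
* Call $Z_l$ a *$j$-twin* if $\hat D^i(Z,Z_l)\le\epsilon$ and $|Z^j-Z_l^j|\ge h$. Declare that $i$ *retains* $j$ if fewer than $\gamma K/2$ batches contain a $j$-twin, with $\gamma$ as in Assumption 3 below.

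The conditional laws of a sink form a $d$-dimensional family, so a pool of order $\epsilon^{-d}$ produces twins. If $j$ is a child of $i$, we show that for most probes a pool point is a $j$-twin with probability only $O(\epsilon^{d+1})$.

## 5. Finite-sample theory

### 5.1 Reduction to regression

We need a quantitative form of Assumption 2. It concerns one predictor at a time, and places no lower bound on any measure of conditional dependence.

**Assumption 3** *For every large $c$, every $i\in\mathrm{pa}(c)$ and every measurable $g$,*

$$
\mathbb P\{\|\partial_if_c(X)\|<\tau\}\le\gamma/8,\qquad
\mathbb P\{|X^i-g(f_c(X))|>\tau\}\ge\gamma .
$$

Call $W$ *admissible* if $\pi_W$ is a product of at most $p$ functions of $x^W$, each of which is either the factor of a large vertex in (1), or the conditional density of one variable given at most $d$ others. The regressions have *accuracy* $\eta$ if

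$$
\mathbb E\|\hat\mu^{i,W}_X-\mu^{i,W}_X\|_1\le\eta
$$

for all admissible $W$ and all $i\in W$. The expectation is over the training data and an independent $X$.

**Theorem 7** *Suppose Assumption 1 holds and $m=2d+2$. Let $\tau\in(0,1]$, $\gamma,\delta\in(0,1/2]$, and*

$$
M=\frac{pL}{\sigma\tau\gamma\delta}.
$$

*There are a constant $C$ depending only on $d$, and tuning parameters depending only on $d,p,L,\sigma,\tau,\gamma,\delta$, with $1/h,1/\epsilon,N,K\le M^C$, such that the following holds for all $\theta$ outside a set of probability at most $\delta$.*

*If Assumption 3 holds and the regressions have accuracy $M^{-C}$, then with probability at least $1-\delta$ the sample version of Algorithm 1 returns a DAG that is $d$-equivalent to $\mathsf G$.*

### 5.2 Sample size and computation

**Theorem 8** *Suppose Assumption 1 holds, $m=2d+2$, $B\ge1$ and $0<\eta\le1/2$.*

*(a) Let the components of the predictors of large vertices belong to a known class $\mathcal F$ of continuous functions from $[0,1]^p$ to $[0,1]$. Suppose that, for all $n$ and $\zeta\in(0,1]$, the restriction of $\mathcal F$ to any $n$ points has a maximum-norm $\zeta$-cover of log-cardinality at most $(B/\zeta)^{a_0}\log(2n)$. Then accuracy $\eta$ is attained with $(pLB/\eta)^C$ observations, where $C=C(d,a_0)$.*

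*(b) For each large $c$, let the components of $f_c$ have norm at most $B$ in one of $r$ known RKHSs whose kernels are bounded by one. Let $q_c^0$ extend holomorphically, with modulus at most $L$, to the complex $(1/L)$-neighborhood of $[0,1]^{1+d}$. Then accuracy $\eta$ is attained with $\{r(p/\eta)^{\log(2B)}\}^C$ observations and operations, where $C=C(d,L)$.*

Operations are arithmetic operations and evaluations of exponentials and kernels. The entropy condition in (a) holds with $a_0=3$ for RKHS balls of radius $O(B)$ with a bounded kernel (Zhang, 2002, Theorem 4). Combining the two theorems gives the following.

**Corollary 9** *For all $\theta$ outside a set of probability at most $\delta$, if Assumption 3 holds, the $d$-equivalence class of $\mathsf G$ is recovered with probability at least $1-\delta$*

* *from $(MB)^C$ observations, under the conditions of Theorem 8(a);*
* *from $(rM^{\log(2B)})^C$ observations and operations, under those of Theorem 8(b).*

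Neither exponent depends on the degrees of $\mathsf G$. For fixed $d$ and $L$, the second bound is polynomial when $B$ is bounded, and quasi-polynomial when $B$ is polynomial in $p$.

## 6. Examples

Assumption 3 can be verified from the predictors alone.

**Proposition 10** *Suppose Assumption 1 holds and $0<\lambda\le1$. For every large $c$ and $i\in\mathrm{pa}(c)$, suppose that $\|\partial_if_c\|\ge\lambda$ everywhere. Suppose also that there is a set $T$ of $d$ other parents such that, for all values of the remaining coordinates, $x^T\mapsto f_c(x)$ is injective with absolute Jacobian determinant at least $\lambda$. Then Assumption 3 holds for every $\theta$, with $\gamma=1/2$ and $\tau=\lambda/\{4(12pL^3)^{d+1}\}$.*

For $d=1$, the second hypothesis follows from the first.

**A complete DAG.** Let $d=1$ and $f_c(x)=p^{-1}\sum_{j<c}x^j$ for $c\ge3$, with base links as in Theorem 8(b) and $L$ fixed. Proposition 10 applies with $\lambda=1/p$, and the kernel $p^{-1}\sum_jx^jx'^j$ gives $B=1$. Every edge except the one between vertices 1 and 2 is thus oriented correctly, with high probability, in time polynomial in $p$ and $1/\sigma$. In contrast, the Markov equivalence class orients no edge. In the setting of Corollary 4, the test of $X^1$ against $X^2$ given the rest needs a smooth predictor of full dimension $p-2$.

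**Some links must be excluded.** Let

$$
\pi(x)=1+p^{-2}\sum_{i<j}(2x^i-1)(2x^j-1).
$$

The conditional density of any variable given $X^S$ is $1+(2y-1)u$, where $u=p^{-2}\sum_{k\in S}(2x^k-1)/\pi_S(x)$. All $p!$ complete DAGs are therefore scalar representations. This is family (III) with $\lambda=1$.

## 7. Discussion

For generic links, the reduction present in a mechanism does not survive conditioning on effects. This limits the use of SDR inside the PC-algorithm, but it makes SDR a source of causal information in its own right.

Several limitations remain. The exponents in Section 5 are large and have not been optimized, and we make no claim about performance at moderate sample sizes. There are no hidden variables, and the reductions are exact. For $d\ge2$, Assumption 2 excludes predictors that reveal one parent while compressing the others, and our results say nothing about a prescribed link, such as an exactly Gaussian one. Extending Theorem 6 to $d\ge2$ and obtaining polynomial time when $B$ grows with $p$ are open problems.

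## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36:192–236, 1974.

S. Bing, J. Wahl, and J. Runge. Structural causal bottleneck models. arXiv:2603.08682, 2026.

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery from discrete data using hidden compact representation. In *NeurIPS*, 2018.

D. Chicharro, M. Besserve, and S. Panzeri. Causal learning with sufficient statistics: an information bottleneck approach. arXiv:2010.05375, 2020.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

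M. Gao, Y. Ding, and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. In *NeurIPS*, 2020.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann, and A. Marx. On the identifiability and estimation of causal location-scale noise models. In *ICML*, 2023.

M. B. Kennel, R. Brown, and H. D. I. Abarbanel. Determining embedding dimension for phase-space reconstruction using a geometrical construction. *Physical Review A*, 45:3403–3411, 1992.

K.-Y. Lee, B. Li, and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *The Annals of Statistics*, 41:221–249, 2013.

J. Liouville. Sur l'équation aux différences partielles $d^2\log\lambda/du\,dv\pm\lambda/2a^2=0$. *Journal de Mathématiques Pures et Appliquées*, 18:71–72, 1853.

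E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021.

Y. Ni. Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. In *ICML*, 2022.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

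E. Solea, B. Li, and K. Kim. Learning causal graphs via nonlinear sufficient dimension reduction. *Journal of Machine Learning Research*, 26:1–46, 2025.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

## Appendix

### Basic facts about the densities

Under Assumption 1 and (2), each $q_j$ is $2L$-Lipschitz, takes values in $[1/(2L),2L]$, and satisfies $q_j\le3q_j^0/2$. Hence $\log\pi$ is $\Lambda$-Lipschitz in each coordinate, where

$$
\Lambda=4pL^3 .
$$

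Integration shows the same for every $\log\pi_W$. A conditional density of $k$ variables is at least $e^{-k}$ times its maximum on some cube of side $1/\Lambda$, so it is bounded by $(3\Lambda)^k$. Since $\mu_x$ takes the value one somewhere, $|\log\mu_x|\le\Lambda$. Finally, $x\mapsto\mu_x$ is Lipschitz into $L_1$, uniformly in $\theta$.

Given $\tau\in(0,1]$, we always take $h=\tau/(12\Lambda)$. An edge $i\to c$ is *active at $x$* if $\|\partial_if_c(x)\|\ge\tau$. Edges into small vertices are active everywhere.

**Lemma 11** *Let $F$ and $g$ be $C^1$ maps on an open subset of a Euclidean space, with $g$ taking values in $\mathbb R^k$. If $F$ is almost everywhere a function of $g$, then its Jacobian has rank at most $k$ everywhere.*

**Proof** The set on which $g$ has locally constant rank is open and dense. Near each of its points there are $C^1$ coordinates in which $g$ depends on at most $k$ coordinates. By Fubini's theorem and continuity, $F$ depends only on the same coordinates. The set on which $F$ has rank greater than $k$ is open, so it is empty. ∎

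**Lemma 12** *Let $\mu,\mu'$ be densities on $[0,1]$ with $\Lambda$-Lipschitz logarithms and $\|\mu-\mu'\|_1\le\epsilon$. Let $I$ be an interval of length $h$ containing a point where $\mu\ge\omega$. If $a=6\{\epsilon/(\omega h)\}^{1/2}<1$, then $|\log(\mu'/\mu)|\le a$ on $I$.*

**Proof** Fix $t\in I$ and put $b=\min\{1,|\log(\mu'/\mu)(t)|\}$. On a subinterval of $I$ of length $bh/4$ containing $t$, we have $|\log(\mu'/\mu)|\ge b/2$, and hence $|\mu'/\mu-1|\ge b/3$. Also $\mu\ge\omega/3$ on $I$. Thus $\epsilon\ge b^2h\omega/36$, which gives $b\le a<1$. ∎

### An anti-concentration lemma

**Lemma 13** *Let $c$ be visible in $W$, let $i\in W\cap\mathrm{pa}(c)$, and fix $x,x'\in[0,1]^W$ with $i\to c$ active at $x$. Fix $\xi_j$ for $j\ne c$. Let $E$ be the event that*

$$
\mu^i_x(x^i)\ge\omega\quad\text{and}\quad\|\mu^i_x-\mu^i_{x'}\|_1\le\epsilon,
$$

*and let $a<1$ be as in Lemma 12. There is a constant $C=C(d,m)$ such that:*

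*(a) if $|x^c-x'^c|\ge h$, then $\mathbb P_\theta(E)\le C\,[La/\{\sigma h(\tau h)^m\}]^m$;*

*(b) if $k\in W$ is another parent of $c$, $k\to c$ is active at $x$, and $x'=x^{[k]}$, then $\mathbb P_\theta(E)\le CLa/\{\sigma(\tau h)^4\}$.*

**Proof** We use two observations. First, suppose all slices of $E$ parallel to an $l$-dimensional subspace of $\mathcal E_m$ have diameter at most $\rho$. Then Fubini's theorem on the cube $[-\sigma,\sigma]^{k_0}$ gives

$$
\mathbb P_\theta(E)\le C(\rho/\sigma)^l. \tag{5}
$$

Second, write $\pi_W=Qw$, where $w=\int\prod_{j\ne c}q_j\,dx^{\mathsf V\setminus W}$. The function $w$ does not depend on $\xi_c$. The function $Q$ is a weighted average of values of $q_c$, so it lies in $[1/(2L),2L]$. If $\chi\in\mathcal E_m$ and $\chi(x^c,f_c(x))$ depends only on $x^W$, then adding $\chi$ to $\xi_c$ adds $\chi(x^c,f_c(x))$ to $Q(x)$.

Choose a component $f_{c,\nu}$ with $|\partial_if_{c,\nu}(x)|\ge\tau$. By visibility, it depends only on $x^W$; for small $c$ it is $x^i$. Let $I$ be the interval between $x^i$ and $(x^{[i]})^i$. Since $Lh\le\tau/2$, the function $t\mapsto f_{c,\nu}(t,x^{W\setminus\{i\}})$ is monotone on $I$, with absolute slope at least $\tau/2$.

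(a) Take equally spaced points $t_0,\ldots,t_m$ spanning $I$. The corresponding values $v_0,\ldots,v_m$ of $f_{c,\nu}$ are separated by at least $\tau h/(2m)$. Let

$$
\phi(y)=(y-x'^c)-b\,(y-x^c)^2(y-x'^c)^2,
$$

with $b$ chosen so that $\int_0^1\phi=0$. The square of a monic quadratic has integral at least $1/180$, so $|b|\le90$. Moreover $\phi(x'^c)=0$ and $|\phi(x^c)|\ge h$. Consider the $m$-dimensional subspace of functions $\phi(y)\psi(u_\nu)$ with $\deg\psi\le m$ and $\psi(v_0)=0$.

Suppose $\xi_c$ and $\xi_c+\phi\psi$ both lie in $E$. They give the same $\mu_{x'}$, because $\phi(x'^c)=0$. By Lemma 12, their values of $\log\mu_x(t_l)$ differ by at most $2a$. Their values of $\log\{\mu_x(t_l)/\mu_x(t_0)\}$ therefore differ by at most $4a$. Neither $w$ nor the value of $Q$ at $t_0$ changes, so $\log Q$ changes by at most $4a$ at each $t_l$. It follows that $|\psi(v_l)|\le8La/h$ for every $l$. By Lagrange interpolation, the coefficients of $\psi$ are at most $CLa/\{h(\tau h)^m\}$. Now apply (5).

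(b) Choose also a component $f_{c,\nu'}$ with $|\partial_kf_{c,\nu'}(x)|\ge\tau$. Let $\phi(y)=1-b(y-x^c)^2$ have integral zero, so that $0<b\le12$. Let

$$
\psi(u)=\{u_\nu-f_{c,\nu}(x^{[i]})\}^2\{u_{\nu'}-f_{c,\nu'}(x^{[k]})\}^2 .
$$

Then $\psi\circ f_c$ depends only on $x^W$, is nonnegative, vanishes at $x^{[i]}$ and $x^{[k]}$, and is at least $(\tau h/2)^4$ at $x$. Hence

$$
\Delta=\log\frac{\pi_W(x)\,\pi_W(x^{[i][k]})}{\pi_W(x^{[i]})\,\pi_W(x^{[k]})}
$$

has derivative at least $(\tau h/2)^4/(2L)$ in the direction $\phi\psi$, throughout the parameter cube. On the other hand, $\Delta$ is the difference between the values of $\log(\mu_{x'}/\mu_x)$ at the endpoints of $I$. By Lemma 12, $|\Delta|\le2a$ on $E$. Apply (5) with $l=1$. ∎

### Proof of Theorem 3 and Corollary 4

Fix $i,c,W$ and $\tau$. Let $\mathcal K$ be the compact set of pairs $(x,x')$ such that $i\to c$ is active at $x$ and $|x^c-x'^c|\ge h$. It contains a $\rho$-net of size $O(\rho^{-2p})$. If $\mu_x=\mu_{x'}$ for a pair in $\mathcal K$, then $\|\mu_x-\mu_{x'}\|_1=O(\rho)$ for a pair in the net. By Lemma 13(a) with $\omega=e^{-\Lambda}$, this has probability $O(\rho^{m/2-2p})$, which tends to zero with $\rho$.

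Now let $\tau$ decrease to zero along a sequence, and put $O=\{x:\partial_if_c(x)\ne0\}$. For almost every $\theta$, the conditions $x,x'\in O$ and $\mu_x=\mu_{x'}$ imply $x^c=x'^c$. The set $O$ has full measure and is $\sigma$-compact. For each $b$, the image of $O\cap\{x^c\le b\}$ under $x\mapsto\mu_x$ is therefore Borel, and its preimage in $O$ is exactly $O\cap\{x^c\le b\}$. Thus $i$ retains $c$. There are finitely many triples $(i,c,W)$, so Theorem 3 follows.

For the corollary, let $g$ be a sufficient predictor, and let $c$ be one of the $k$ vertices, say a child of $i$. The conditional law of $X^i$ given $(X^j,X^S)$ is a function of $(X^j,g(X^S))$, and hence so is $X^c$. By positivity and Fubini's theorem we may freeze $x^j$, so $x^c$ is almost everywhere a function of $g(x^S)$. Apply Lemma 11 to these $k$ coordinates. ∎

### Graphical lemmas

Call $i$ *removable* from $W$ in either of two cases: it is a sink of $\mathsf G_W$; or it has at most $d$ moral neighbors in $\mathsf G_W$, and reversing its outgoing edges gives a DAG Markov equivalent to $\mathsf G_W$. Call $W$ *reachable* if it is obtained from $\mathsf V$ by successive removals. Two vertices of $W$ are *linked in $W$* if both belong to $\mathrm{pa}(c)\cup\{c\}$ for some $c$ visible in $W$.

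**Lemma 14** *Let $X$ be Markov with respect to $\mathsf G$, and let $W$ be reachable.*

*(a) $X^W$ is Markov with respect to $\mathsf G_W$, and every vertex of $W$ is visible in $W$.*

*(b) Let $i$ have a set $S$ of at most $d$ moral neighbors in $\mathsf G_W$. If $i$ is removable, then for every $T$ with $i\in T\subseteq S\cup\{i\}$, all pairs in $T$ are linked in $T$. Otherwise, some such $T$ contains two vertices that are not neighbors in $T$.*

*(c) Remove all vertices of $\mathsf V$ successively, giving each as parents its moral neighbors at the time of removal. The resulting DAG is $d$-equivalent to $\mathsf G$.*

**Proof** (a) We use induction. A removable $i$ is a sink of an equivalent DAG, and deleting it leaves $\mathsf G_{W\setminus\{i\}}$. This gives the Markov property. A parent of a large vertex of $W$ is not a sink and has more than $d$ moral neighbors, so it is not removable. This gives visibility.

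(b) By (a), $i$ and its children in $W$ are small. Reversing the outgoing edges of $i$ creates no cycle. It preserves the v-structures exactly when

(i) there is no v-structure $i\to c\leftarrow k$, and

(ii) any two nonadjacent vertices that are adjacent to $i$ are both parents of $i$.

Suppose both conditions hold. Every member of $S$ is then adjacent to $i$. A pair in $T$ either consists of two parents of $i$, or is joined by an edge whose head, by acyclicity, is $i$ or a child of $i$. In both cases it is linked in $T$.

Suppose (i) fails. Let $A$ consist of $i$, $k$ and their ancestors in $\mathsf G_W$, and let $S'\subseteq S$ be the moral neighbors of $i$ in $\mathsf G_A$. The nonadjacent vertices $i$ and $k$ have no common child in $A$, so $k\notin S'$. Hence $X^i\perp\!\!\!\perp X^k\mid X^{S'}$, and we take $T=S'\cup\{i,k\}$.

Suppose (ii) fails, so that a child $c$ of $i$ is not adjacent to some $k$ adjacent to $i$. We may assume that $k$ is not a descendant of $c$ in $\mathsf G_W$: otherwise $k$ is also a child of $i$, and we exchange the two. Then $X^c$ and $X^k$ are independent given the parents of $c$ in $W$. Take $T$ to consist of $c$, $k$ and those parents.

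(c) The moral neighbors of a removable vertex are exactly the vertices adjacent to it. Attaching a sink with the same parents to two equivalent DAGs preserves equivalence, so Markov equivalence follows by induction. By (a), a large vertex is removed as a sink with all its parents. Every other vertex receives at most $d$ parents. ∎

The *ideal run* removes at each step the first removable vertex with at most $d$ moral neighbors or, if there is none, the first sink. Let $\mathcal W$ consist of the nonempty sets $W$ met in this run and the associated sets $T$ of Lemma 14(b). This collection depends only on $\mathsf G$ and $d$, and has at most $p+2^dp^2$ members. All of them are admissible, by Lemma 14(a) for the sets $W$ and by the chain rule for the sets $T$.

**Lemma 15** *Algorithm 1 returns a DAG that is $d$-equivalent to $\mathsf G$ if, in every $W\in\mathcal W$,*

*(A1) non-neighbors are declared non-neighbors;*

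*(A2) linked pairs are declared neighbors;*

*(A3) every vertex is declared to retain its visible children;*

*(A4) if $W$ is reachable, large sinks of $\mathsf G_W$ are declared to retain no vertex.*

**Proof** Suppose the algorithm has followed the ideal run up to $W$. By Lemma 14(a), (A1) and (A2), step 1 finds the moral neighbors in $\mathsf G_W$. By Lemma 14(b), step 2 accepts exactly the removable vertices with at most $d$ moral neighbors. If there is none, all sinks are large, and by (A3) and (A4) step 3 accepts exactly the sinks. So the algorithm continues to follow the ideal run, and Lemma 14(c) applies. ∎

### Proof of Theorem 5

(a) We verify the conditions of Lemma 15. Condition (A1) is immediate, and (A3) is Theorem 3. For (A2), fix a point $x$ at which the one or two edges linking the pair are active for some $\tau>0$. Apply Lemma 13(a) with $x'=x^{[c]}$, or Lemma 13(b), and let $\epsilon\to0$. The pair is almost surely conditionally dependent.

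For (A4), the central $\sigma$-field of a large sink $i$ is contained in $\sigma(f_i(X))$. No parent is measurable with respect to it, by Assumption 2(2). No other variable is, because the density is positive.

(b) A $d$-equivalent DAG has the same large parent sets, so it is compressing by Assumption 2(2).

Conversely, let $\mathsf G'$ be compressing and Markov equivalent to $\mathsf G$. Delete the vertices in a reverse topological order of $\mathsf G'$. Suppose the current set $W$ is reachable, and let $i$ be the next vertex. The DAGs $\mathsf G_W$ and $\mathsf G'_W$ have the same skeleton and v-structures. Hence the parents of $i$ in $\mathsf G'$ are its moral neighbors in $\mathsf G_W$, and conditions (i) and (ii) in the proof of Lemma 14 hold.

If $i$ has at most $d$ such parents, it is removable. Otherwise it retains none of them in $W$, so by Theorem 3 it is a sink of $\mathsf G_W$, and again removable. Lemma 14(c) completes the proof. ∎

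### Proof of Theorem 6

In this section, subscripts that name a variable denote partial derivatives.

**Lemma 16** *Let $\ell(s,y,t)$ be analytic on an open box, with $s$ and $y$ scalar and $\Omega=\ell_{sy}$ nowhere zero. Suppose that each $w^k=\ell_{yt^k}/\Omega$ is free of $y$, that each $v^k=\ell_{st^k}/\Omega$ is free of $s$, and that these functions are not all identically zero. Then on a smaller box $\ell$ has the form (3), with $\Phi$ of type (I), (II) or (III).*

**Proof** We work near a point $(s_0,y_0,t_0)$ at which $(w^k,v^k)\ne(0,0)$ for some $k$. Let $\ell^0$ and $\Omega^0$ be the restrictions of $\ell$ and $\Omega$ to $t=t_0$. The implicit function theorem defines $f(s,t)$ by

$$
\ell^0_y(f,y_0)=\ell_y(s,y_0,t),\qquad f(s,t_0)=s.
$$

Each vector field $\partial_{t^l}-w^l\partial_s$ annihilates $\ell_y(\cdot,y,\cdot)$ for every $y$, and hence annihilates $f$. In the coordinates $(f,t)$ these fields are the derivatives in $t$, so $\ell_y$ is a function of $(f,y)$. Exchanging the roles of $s$ and $y$ gives a function $g$ with $g(y,t_0)=y$. We obtain

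$$
\ell_y=\ell^0_y(f(s,t),y),\qquad \ell_s=\ell^0_s(s,g(y,t)). \tag{6}
$$

Put $R=(\log|\Omega^0|)_{sy}/\Omega^0$. This quantity is invariant under separate changes of the coordinates $s$ and $y$. Differentiating (6), and then using the invariance, gives

$$
\Omega^0(f,y)f_s=\Omega^0(s,g)g_y,\qquad R(f,y)=R(s,g). \tag{7}
$$

In each case below we pass to new coordinates $\alpha(s)$ and $\beta(y)$, and again call them $s$ and $y$.

*Case 1: $R\equiv0$.* Then $\Omega^0$ is a product of a function of $s$ and a function of $y$. We may take $\Omega^0=1$ and $\ell^0=sy+A_1(s)+A_2(y)$. By (7), $f_s=g_y$, so both equal a function $b_3(t)$. Thus $f=b_3s+b_2(t)$ and $g=b_3y+b_1(t)$, and (6) integrates to (II).

*Case 2: $R$ is a nonzero constant.* By Liouville (1853), the local solutions of $(\log|\Omega^0|)_{sy}=R\Omega^0$ are $\Omega^0=\lambda\alpha'\beta'/(\alpha-\beta)^2$, with $\lambda=-2/R$. We may therefore take $\ell^0=\lambda\log|s-y|+A_1+A_2$, and (7) becomes

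$$
\frac{f_s}{(f-y)^2}=\frac{g_y}{(s-g)^2}. \tag{8}
$$

Fixing $y$ and integrating in $s$ shows that $f=F_1/F_0$, where $F_0$ and $F_1$ are affine in $s$ with coefficients analytic in $t$. Since $F_0^2f_s$ is free of $s$, (8) shows that $(F_1-yF_0)/(s-g)$ is free of $s$. Hence $\Phi=\lambda\log|F_1-yF_0|$ satisfies $\Phi_s=\lambda/(s-g)$ and $\Phi_y=-\lambda/(f-y)$. Now (6) integrates to (III).

*Case 3: $R$ is not constant.* At $t=t_0$ we have $(w^k\Omega^0)_s=(v^k\Omega^0)_y$, because both sides equal $\ell_{syt^k}$. If $w^k(\cdot,t_0)$ or $v^k(\cdot,t_0)$ vanished identically, $\Omega^0$ would be a product and $R$ would be zero. After moving $(s_0,y_0)$ slightly, both are therefore nonzero.

In the coordinates $\int ds/w^k(s,t_0)$ and $\int dy/v^k(y,t_0)$, both equal one. Then $\Omega^0$ is a function of $s+y$, so $\ell^0=H(s+y)+A_1+A_2$ and $R=\tilde R(s+y)$. Moving $(s_0,y_0)$ again, we may assume $\tilde R'\ne0$. The second identity in (7) now gives $f+y=s+g$. Hence $f=s+b_0(t)$ and $g=y+b_0(t)$, and (6) integrates to (I). ∎

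We now prove the theorem, taking $d=1$. A removable vertex is then a sink, or a root whose only child has no other parent. In a reachable $W$, every non-root of $\mathsf G_W$ keeps all its parents. By the minimality of $\mathsf G$, the log-factor of the head of any edge of $\mathsf G_W$ has a mixed derivative in the two endpoints that is not identically zero.

Delete vertices in a reverse topological order of $\mathsf G'$ for as long as they are removable. By the minimality of $\mathsf G'$, the parents in $\mathsf G'$ of the next vertex $i$ are the variables on which $\mu^{i,W}$ depends. For a removable $i$, the previous paragraph shows that these are its moral neighbors in $\mathsf G_W$. By Lemma 14(c), the process must stop at a reachable $W$ and a vertex $i$ that is not removable.

Let $c$ be the last child of $i$ in a topological order of $\mathsf G_W$. Delete the proper descendants of $c$ in $\mathsf G_W$, and write the remaining set as $T\cup\{i,c\}$. None of the deleted vertices is a child of $i$, so $\mu^i$ is unchanged. Only sinks and roots were removed in reaching $W$, so $T$ contains no descendant of $c$ in $\mathsf G$.

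Let $\ell=\log\pi_{T\cup\{i,c\}}$. Only the factor of $c$ involves both $x^i$ and $x^c$. Thus $\partial_i\partial_c\ell\not\equiv0$, and $c\to i$ in $\mathsf G'$.

There is also a $k\in T$ with $\partial_c\partial_k\ell\not\equiv0$ or $\partial_i\partial_k\ell\not\equiv0$. Take $k$ to be another parent of $c$; failing that, the last other child of $i$; failing that, a parent of $i$. One of these exists because $i$ is not removable. In each case exactly one factor involves the relevant pair, so there is no cancellation. In particular, the conditional law of $(X^i,X^c)$ varies with $x^T$, and by analyticity it does so on every box.

Finally, $\mu^i$ and $\mu^c$ have scalar $C^1$ predictors, supplied by $\mathsf G'$ and $\mathsf G$ respectively. Apply Lemma 11 to the pair of values of $\partial_i\ell$ at any two values of $x^i$, regarded as a map of the other coordinates. Its $2\times2$ minors vanish. On a box where $\partial_i\partial_c\ell\ne0$, every ratio $\partial_i\partial_l\ell/\partial_i\partial_c\ell$, $l\in T$, is therefore free of $x^i$. The same holds with $i$ and $c$ exchanged. Lemma 16 applies, and subtracting $\log\pi_T$ changes only $A_3$. ∎

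### Proof of Theorem 7

We verify (A1)–(A4) on the nonrandom collection $\mathcal W$. Constants $C$ depend only on $d$, and may change from line to line. Write $D^i(x,x')=\|\mu^i_x-\mu^i_{x'}\|_1$, and set

$$
\omega=\gamma/16,\qquad N_0=\lceil6L/\epsilon\rceil^d,\qquad N=\lceil4N_0/\gamma\rceil .
$$

**Step 1: the exceptional perturbations.** Let $W\in\mathcal W$, let $c$ be visible in $W$, and let $i\in W\cap\mathrm{pa}(c)$. Call $(x,x')$ a *collision* if $i\to c$ is active at $x$, $\mu^i_x(x^i)\ge\omega$, and $D^i(x,x')\le2\epsilon$. With $X'$ an independent copy of $X$, and $k\in W$ another parent of $c$, define

$$
\begin{aligned}
\beta_1&=\mathbb P\{(X,X')\text{ is a collision},\ |X^c-X'^c|\ge h\},\\
\beta_2&=\mathbb P\{(X,X^{[c]})\text{ is a collision}\},\\
\beta_3&=\mathbb P\{(X,X^{[k]})\text{ is a collision},\ k\to c\text{ is active at }X\}.
\end{aligned}
$$

The law of $X$ depends on $\xi_c$, but its density is at most $3/2$ times the density obtained with $\xi_c=0$. After this replacement, Fubini's theorem and Lemma 13 give, provided $72\epsilon<\omega h$,

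$$
\mathbb E_\theta\beta_1\le M^C\epsilon^{d+1},\qquad
\mathbb E_\theta\beta_2\le M^C\epsilon^{d+1},\qquad
\mathbb E_\theta\beta_3\le M^C\epsilon^{1/2}.
$$

There are at most $M^C$ such quantities, and $N\le M^C\epsilon^{-d}$. By Markov's inequality, outside a set of $\mathbb P_\theta$-probability $M^C\epsilon^{1/2}$, all of them satisfy

$$
\max(N\beta_1,\beta_2,\beta_3)\le\gamma/16. \tag{9}
$$

Take $\epsilon=M^{-C_1}$, with $C_1=C_1(d)$ so large that the proviso holds and this probability is at most $\delta$. From now on, fix $\theta$ satisfying (9) and Assumption 3.

**Step 2: children and linked pairs.** Conditioning on the other coordinates shows that $\mathbb P\{\mu^i_Z(Z^i)<\omega\}\le\omega$. For a visible child $c$ of $i$, Assumption 3 and (9) then give

$$
\mathbb P\{\exists\,l:\ D^i(Z,Z_l)\le2\epsilon,\ |Z^c-Z_l^c|\ge h\}\le\frac\gamma8+\omega+N\beta_1\le\frac\gamma4. \tag{10}
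$$

Similarly, using $\beta_2$ or $\beta_3$, every linked pair has an ordering $(i,k)$ for which

$$
\mathbb P\{D^i(Z,Z^{[k]})\le2\epsilon\}\le\frac\gamma4+\omega+\frac\gamma{16}\le\frac14. \tag{11}
$$

For non-neighbors, $D^i(Z,Z^{[k]})=0$ in both orderings.

**Step 3: large sinks.** Let $W$ be reachable, let $i$ be a large sink of $\mathsf G_W$, and let $j\in W\setminus\{i\}$. For every measurable $g$,

$$
\mathbb P\{|Z^j-g(f_i(Z))|>h\}\ge\gamma. \tag{12}
$$

For a parent $j$, this follows from Assumption 3. Otherwise $f_i$ does not involve $x^j$, and the bound $\mu^j\le3\Lambda$ shows that the complementary event has probability at most $6\Lambda h\le1/2$.

Divide $[0,1]^d$ into $N_0$ equal cubes. If $f_i(x)$ and $f_i(x')$ lie in the same cube, then $D^i(x,x')\le\epsilon/3$. Given the pool, let $g(u)$ be $Z_l^j$ for the first $l$ such that $f_i(Z_l)$ lies in the cube of $u$, and zero if there is no such $l$. If the cubes have probabilities $P_1,\ldots,P_{N_0}$, the probe falls in a cube without a pool point with probability $\sum_\nu P_\nu(1-P_\nu)^N\le N_0/N\le\gamma/4$. Applying (12) conditionally on the pool gives

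$$
\mathbb P\{\exists\,l:\ D^i(Z,Z_l)\le\epsilon/3,\ |Z^j-Z_l^j|\ge h\}\ge3\gamma/4. \tag{13}
$$

**Step 4: sampling and estimation errors.** There are at most $M^C$ events of the types (10), (11) and (13). By Hoeffding's inequality, we can choose $K\le M^{C}$ so that, with probability at least $1-\delta/2$, all their frequencies over the batches differ from their probabilities by less than $\gamma/4$.

The tests on $\mathcal W$ evaluate the fitted densities at no more than $M^C$ points. Each point is either distributed as $X^W$, or is a shifted probe, whose density is at most $2e^{\Lambda h}\pi_W\le3\pi_W$. Under accuracy $\eta$, the $L_1$ error at any one point exceeds $\epsilon/3$ with probability at most $9\eta/\epsilon$. If $\eta\le M^{-C}$ with $C$ large enough, then with probability at least $1-\delta/2$ every distance used satisfies $|\hat D-D|\le2\epsilon/3$.

On these two events, $D\le\epsilon/3$ implies $\hat D\le\epsilon$, which in turn implies $D\le2\epsilon$. Hence (A1) holds, and (11), (10) and (13) give (A2), (A3) and (A4), respectively. Lemma 15 completes the proof. ∎

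### Proof of Theorem 8

Put $\zeta=\eta^2/16$ and $J=\lceil\Lambda/\zeta\rceil$. Up to an additive constant, the expectation of (4) is

$$
\mathcal R(g)=\mathbb E\,\mathrm{KL}(\mu_X\,\|\,\mu_X[g]).
$$

By the inequalities of Pinsker and Jensen, it suffices to obtain $\mathbb E\mathcal R(\hat g)\le8\zeta$. If $\|g-\log\pi_W\|_\infty\le\zeta$, then $|\log\mu_x[g]-\log\mu_x|\le2(\zeta+\Lambda/J)$, and so $\mathcal R(g)\le4\zeta$.

For admissible $W$, the function $\log\pi_W$ is a sum of at most $p$ terms $A(x^j,\varphi(x))$. Here $A$ is bounded by $\Lambda$ and is $2(d+1)\Lambda$-Lipschitz on $[0,1]^{1+d}$, and $\varphi$ is either the predictor of a large vertex or a vector of coordinates.

(a) Take the class of all such sums in which each component of $\varphi$ is a coordinate or a member of $\mathcal F$. Coordinates outside $W$ are set to zero. Let $\hat g$ minimize the empirical loss over this class to within $\zeta$.

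The loss is bounded in absolute value by $2p\Lambda$, and is 2-Lipschitz in the values of $g$ at $J$ points. Cover the functions $A$ uniformly by piecewise constant approximation, and cover $\mathcal F$ on the $nJ$ evaluation points. This gives a $(\zeta/8)$-cover of the losses on any $n$ observations whose cardinality $\mathcal N$ satisfies

$$
\log\mathcal N\le(pLB/\eta)^C\log(2n).
$$

By Györfi et al. (2002, Theorem 9.1), the probability that some empirical mean of the loss differs from its expectation by more than $\zeta$ is at most

$$
8\mathcal N\exp[-n\zeta^2/\{128(4p\Lambda)^2\}].
$$

Outside this event $\mathcal R(\hat g)\le7\zeta$, and always $\mathcal R(\hat g)\le3p\Lambda$. A sample of size $(pLB/\eta)^C$, with a larger $C$, therefore suffices.

(b) Constants now depend on $d$ and $L$. Let $c$ be large. By Cauchy's estimates, $\operatorname{Re}q_c\ge1/(4L)$ on a fixed complex neighborhood of the cube, so $\log q_c$ is holomorphic and bounded there. Its tensor Chebyshev coefficients therefore decay geometrically. Truncation at total degree $k=\lceil C\log(p/\zeta)\rceil$ gives a polynomial within $\zeta/p$ of $\log q_c$, whose absolute monomial coefficients sum to at most $C^k$.

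Let $\kappa_1,\ldots,\kappa_r$ be the given kernels, with coordinates outside $W$ set to zero. By the sum and product rules for kernels (Aronszajn, 1950), for the appropriate $l$, every monomial of degree at most $k$ in $(x^c,f_c(x))$ has norm at most $(\sqrt3B)^k$ for the kernel

$$
\big[\{1+x^cx'^c+\kappa_l(x,x')\}/3\big]^k. \tag{14}
$$

Each remaining term of $\log\pi_W$ depends on a set $T$ of at most $d+1$ coordinates. It is within $\zeta/p$ of a step function on a grid of mesh at most $\zeta/\{2(d+1)p\Lambda\}$. That step function has norm at most $(p/\eta)^C$ for the kernel that indicates whether $x^T$ and $x'^T$ lie in the same cell.

Let $\kappa$ be the average of the kernels (14), over all $c\in W$ and $l\le r$, and of the cell kernels, over all such $T$. There are at most $rp+(p+1)^{d+1}$ of them, and averaging multiplies norms by at most the square root of this number. The RKHS of $\kappa$ thus contains a function within $\zeta$ of $\log\pi_W$ whose norm is at most

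$$
B_*=\{r(p/\eta)^{\log(2B)}\}^C .
$$

Since $\kappa\le1$, the loss (4) is convex and 2-Lipschitz in this RKHS. Averaged stochastic gradient descent with $n$ steps of size $B_*/(2\sqrt n)$ has expected risk within $2B_*/\sqrt n$ of that of any function of norm at most $B_*$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8). Thus $n=\lceil(B_*/\zeta)^2\rceil$ suffices. Each step adds $J$ kernel sections, so fitting and evaluation take a number of operations polynomial in $n$, $J$, $k$ and the number of kernels. ∎

Corollary 9 follows by taking $\eta=M^{-C}$. The tests use $K(N+1)$ further observations, and compare polynomially many pairs of step densities.

### Proof of Proposition 10

The first condition of Assumption 3 holds because $\tau\le\lambda$. Given the other variables, $(X^i,X^T)$ has a density bounded by $(3\Lambda)^{d+1}$. By a change of variables, $(X^i,f_c(X))$ has a density bounded by $(3\Lambda)^{d+1}/\lambda$ on $[0,1]^{1+d}$. The set $\{(s,u):|s-g(u)|\le\tau\}$ has volume at most $2\tau$. Its probability is therefore at most $2\tau(3\Lambda)^{d+1}/\lambda=1/2$. ∎
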